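\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\te}{\bs{\theta}}
\newcommand{\tz}{\bs{\theta}_{0}}
\newcommand{\tc}{\widehat{\bs{\theta}}_{c}}
\newcommand{\trc}{\widetilde{\bs{\theta}}_{rc}}
\newcommand{\CL}{\mathcal{CL}}
\newcommand{\Gi}{\bs{G}_{\ast}^{-1}}
\newcommand{\toL}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}

\begin{document}

\title{\textbf{On the null distribution of divergence tests under composite likelihood: a short proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When only a composite likelihood is available, a composite null hypothesis can be tested through the $\phi$-divergence between the unrestricted and the restricted fit. According to the main theorem of Mart\'{\i}n, Pardo and Zografos (2016), this statistic is asymptotically a weighted sum of independent chi-squared variables. We give a short, self-contained proof. One mean value identity, used twice, reduces the problem to a quadratic form in a nonsingular normal vector. Neither a rate of convergence nor a limit law for the restricted estimator is needed. The formula printed for the weights in the 2016 paper is false in general, as two exact examples show, and we prove the theorem with the correct weights.
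\end{abstract}

\noindent\underline{\textbf{AMS Subject Classification}}\textbf{:} 62F03, 62F05, 62F30.

\section{Introduction\label{Sec1}}

Many multivariate models have tractable marginal or conditional densities although their joint density is out of reach. Inference can then be based on a product of the tractable pieces. This idea goes back to Besag (1974) and Lindsay (1988), and it is surveyed by Varin et al.\ (2011). Such a product behaves like a misspecified likelihood, so that weighted sums of chi-squared variables take the place of the usual chi-squared limits (cf.\ Kent, 1982).

A second tradition tests a hypothesis by means of a divergence between two fitted densities; see Kullback (1959), Morales et al.\ (1997) and the monograph by Pardo (2006). Mart\'{\i}n, Pardo and Zografos (2016), MPZ from now on, brought the two traditions together. Their main result, the first theorem of their Section 5, is the limit law of the composite $\phi$-divergence test-statistic under a composite null hypothesis. Everything said here about MPZ refers to the arXiv version of 2016; we have not examined the later journal version.

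The proof of MPZ has four stages. The limit law of the restricted estimator is found by inverting a bordered matrix, as in Aitchison and Silvey (1958). The expansions of the two estimators around the true value are compared. The divergence is differentiated twice under the integral sign. Finally, a result of Dik and de Gunst (1985) on singular normal vectors is applied. Basu et al.\ (2018) and Ghosh and Basu (2015), who treat other divergences, also start from the limit law of the restricted estimator. The short textbook arguments for the likelihood ratio parametrize the null set or replace it by its tangent space (cf.\ van der Vaart, 1998, Chapter 16), and they too need a $\sqrt{n}$-theory for that estimator.

The purpose of this paper is to remove that theory from the proof. We integrate along the segment joining the two estimators, which expresses their difference \emph{exactly} as a convergent matrix times the constraint evaluated at the unrestricted estimator. There is no additive remainder, so consistency suffices, and the normal vector that appears is nonsingular. The divergence is handled by one use of dominated convergence, with first derivatives only. The probabilistic tools are the law of large numbers, the central limit theorem, and the Slutsky and continuous mapping theorems. Even the asymptotic normality of the unrestricted estimator is obtained on the way.

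The ingredients are classical. Mean value expansions of the score and of the constraint, followed by elimination of the multiplier, underlie the equivalence of the Wald and Lagrange multiplier tests (Silvey, 1959; White, 1982; Newey and McFadden, 1994, Section 9). The locally quadratic form of a divergence is in Kullback (1959) and Morales et al.\ (1997). Our contribution is the shorter route to the theorem, together with the correction of its weights.

Section \ref{Sec2} fixes the notation and the conditions. Section \ref{Sec3} relates the two estimators, and Section \ref{Sec4} states the theorem and compares it with the printed version. The numerical example of MPZ is revisited in Section \ref{Sec5}, and Section \ref{Sec6} concludes. The whole proof is in the Appendix.

\section{Composite likelihood and divergence measures\label{Sec2}}

Let $\bs y_1,\dots,\bs y_n$ be independent copies of a random $m$-vector $\bs Y$ with density $f(\cdot;\tz)$, where $\tz$ is an interior point of $\Theta\subseteq\mathbb R^p$. The composite density $\CL(\te,\bs y)$ is a product of non-negative powers of marginal or conditional densities of $f(\cdot;\te)$. It need not integrate to one. Put
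\[
c\ell=\log\CL,\qquad
\bs u(\te,\bs y)=\frac{\partial c\ell(\te,\bs y)}{\partial\te},\qquad
\dot{\bs u}=\frac{\partial\bs u}{\partial\te^T},\qquad
\bs U_n(\te)=\frac1n\sum_{i=1}^n\bs u(\te,\bs y_i).
\]
The sensitivity, variability and Godambe matrices at $\tz$ are
\[
\bs H=-E[\dot{\bs u}(\tz,\bs Y)],\qquad
\bs J=E[\bs u(\tz,\bs Y)\bs u^T(\tz,\bs Y)],\qquad
\bs G_\ast=\bs H\bs J^{-1}\bs H.
\]
Let $\phi$ be convex on $[0,\infty)$, with $\phi(1)=\phi'(1)=0$ and $0<\phi''(1)<\infty$; in particular $\phi\ge0$. With the convention $0\phi(0/0)=0$, the $\phi$-divergence between two composite densities is
\begin{equation}
D_\phi(\bs a,\bs b)=\int_{\mathbb R^m}\CL(\bs b,\bs y)\,
\phi\left(\frac{\CL(\bs a,\bs y)}{\CL(\bs b,\bs y)}\right)d\bs y. \label{D}
\end{equation}

MPZ appeal to standard regularity assumptions without listing them. We use the following ones, on some ball $N\subseteq\Theta$ centred at $\tz$.

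\begin{itemize}
\item[(C1)] The set $S=\{\bs y:\CL(\te,\bs y)>0\}$ is the same for all $\te\in N$, and $\Pr(\bs Y\in S)=1$. For $\bs y\in S$, the function $c\ell(\cdot,\bs y)$ is twice continuously differentiable on $N$. Moreover $E[\sup_{\te\in N}\|\dot{\bs u}(\te,\bs Y)\|]<\infty$, $E[\bs u(\tz,\bs Y)]=\bs 0_p$, and $\bs H$ and $\bs J$ are finite and positive definite.
\item[(C2)] For all $\bs a,\bs b\in N$, the integrand of (\ref{D}) is at most $\|\bs a-\bs b\|^2\kappa(\bs y)$, where $\kappa$ is a fixed integrable function.
\end{itemize}

Condition (C1) asks for less than the usual Cram\'er-type assumptions (cf.\ Serfling, 1980, p.\ 144), which bound third derivatives. Condition (C2) follows by Taylor's formula from the usual justification for differentiating (\ref{D}) twice, namely an integrable bound on the second $\bs a$-derivatives of the integrand. Some condition linking $\phi$ to the model is unavoidable: for $\phi(x)=e^{x-1}-x$ and a normal location family, $D_\phi(\bs a,\bs b)=\infty$ whenever $\bs a\ne\bs b$.

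\begin{lemma}\label{L1}
Under (C1) and (C2), the matrix
\[
\bs M=\int_S\bs u(\tz,\bs y)\bs u^T(\tz,\bs y)\,\CL(\tz,\bs y)\,d\bs y
\]
is finite, and
\begin{equation}
\frac{2}{\phi''(1)}D_\phi(\bs a,\bs b)
=(\bs a-\bs b)^T\bigl(\bs M+\varepsilon(\bs a,\bs b)\bs I_p\bigr)(\bs a-\bs b), \label{quad}
\end{equation}
where the scalar $\varepsilon(\bs a,\bs b)$ tends to $0$ as $(\bs a,\bs b)\to(\tz,\tz)$.
\end{lemma}

See Section \ref{ApA} for the proof.

\begin{remark}\label{R1}
Condition (C2) serves only to obtain Lemma \ref{L1}. One may postulate instead the differentiability on which the expansion of MPZ relies:
\begin{itemize}
\item[(C2$'$)] The function $\phi$ is twice differentiable, (\ref{D}) can be differentiated twice in $\bs a$ under the integral sign on $N\times N$, and the resulting Hessian is continuous in $(\bs a,\bs b)$ at $(\tz,\tz)$.
\end{itemize}
Since $\phi(1)=\phi'(1)=0$, the divergence and its $\bs a$-gradient then vanish at $\bs a=\bs b$, and the Hessian at $(\tz,\tz)$ is $\phi''(1)\bs M$. So (\ref{quad}) is Taylor's formula, and everything below holds under either condition.
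\end{remark}

\section{Restricted maximum composite likelihood estimator\label{Sec3}}

Consider the null hypothesis
\begin{equation}
H_0:\bs g(\te)=\bs 0_r, \label{H0}
\end{equation}
where $\bs g:\Theta\to\mathbb R^r$, $1\le r\le p$, and the $p\times r$ matrix $\bs G(\te)=\partial\bs g^T(\te)/\partial\te$ is continuous and of rank $r$. Let $\tc$ and $\trc$ be the unrestricted and the restricted maximum composite likelihood estimators. All that we use about them is the following.

\begin{itemize}
\item[(C3)] Both estimators converge in probability to $\tz$. With probability tending to one they solve their likelihood equations, that is, for some $\bs\lambda_n\in\mathbb R^r$,
\begin{equation}
\bs U_n(\tc)=\bs 0_p,\qquad \bs U_n(\trc)=\bs G(\trc)\bs\lambda_n,\qquad \bs g(\trc)=\bs 0_r. \label{eq}
\end{equation}
\end{itemize}

MPZ take this for granted, since they solve (\ref{eq}) within a distance of order $n^{-1/2}$ from $\tz$. Remark \ref{R2} shows that such solutions always exist under (C1) and (\ref{H0}). Write $\bs G=\bs G(\tz)$ and
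\[
\bs Q=-\bs H^{-1}\bs G\,(\bs G^T\bs H^{-1}\bs G)^{-1},\qquad \bs V=\bs G^T\Gi\bs G.
\]
The matrix $\bs Q$ has rank $r$, and the $r\times r$ matrix $\bs V$ is positive definite.

\begin{lemma}\label{L2}
Assume (C1), (C3) and $\bs g(\tz)=\bs 0_r$. Then $\sqrt n\,\bs g(\tc)\toL\mathcal N(\bs 0_r,\bs V)$, and there are random matrices $\bs Q_n\toP\bs Q$ such that, with probability tending to one,
\begin{equation}
\trc-\tc=\bs Q_n\,\bs g(\tc). \label{exact}
\end{equation}
\end{lemma}

See Section \ref{ApB} for the proof.

\begin{remark}\label{R2}
Assume only (C1) and $\bs g(\tz)=\bs 0_r$. By the bound (\ref{omega}) below, there are $c>0$ and a closed ball $B$ centred at $\tz$ such that, with probability tending to one, all eigenvalues of $-\partial\bs U_n/\partial\te^T$ exceed $c$ throughout $B$. By Taylor's formula, any $\te\in B$ whose composite likelihood is at least that of $\tz$ then satisfies $\|\te-\tz\|\le2\|\bs U_n(\tz)\|/c\toP0$. Hence the maximizers over the compact sets $B$ and $B\cap\{\bs g=\bs 0_r\}$ are consistent. They are interior to $B$ with probability tending to one, so they satisfy (C3).
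\end{remark}

\section{Composite null hypothesis\label{Sec4}}

The statistic proposed by MPZ for (\ref{H0}) is
\[
T_{\phi,n}=\frac{2n}{\phi''(1)}D_\phi(\tc,\trc).
\]
Substituting (\ref{exact}) into (\ref{quad}) turns it into a quadratic form in $\sqrt n\,\bs g(\tc)$, and this gives the main result.

\begin{theorem}\label{Main}
Assume (C1), (C3), and either (C2) or (C2$\,'$). If $\bs g(\tz)=\bs 0_r$, then
\[
T_{\phi,n}\toL\sum_{i=1}^r\beta_iZ_i^2,
\]
where the $Z_i$ are independent $\mathcal N(0,1)$ variables and $\beta_1,\dots,\beta_r>0$ are the eigenvalues of $\bs Q^T\bs M\bs Q\bs V$. Equivalently, the $\beta_i$ are the nonzero eigenvalues of $\bs M\bs\Omega$, where
\[
\bs\Omega=\bs Q\bs G^T\Gi\bs G\bs Q^T,
\]
and their number is $\mathrm{rank}(\bs\Omega\bs M\bs\Omega)=r$.
\end{theorem}

See Section \ref{ApC} for the proof.

\begin{remark}\label{R3}
The statement printed by MPZ has $\bs G\bs Q^T\Gi\bs Q\bs G^T$ in place of $\bs\Omega$, and $\bs J$ in place of $\bs M$. The first difference comes from a transposition in the covariance of a linear image. The second comes from reading an integral against $\CL(\tz,\cdot)$ as an expectation under $f(\cdot;\tz)$. The two statements are identical when $\bs Q\bs G^T$ is symmetric and $\bs M=\bs J$. More generally, since limits in law are unique, Theorem \ref{Main} gives the printed conclusion in every regular model in which that conclusion is true. The corrected form parallels Theorem 3 and Remark 5 of Basu et al.\ (2018) for density power divergences.

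Both corrections are necessary. For $r=1$ the printed weight is $(\bs G^T\bs J\bs G)(\bs Q^T\Gi\bs Q)$. Let $\bs Y\sim\mathcal N_2(\te,\bs\Sigma)$, with known unit variances and correlation $1/2$. Take $\phi(x)=x\log x-x+1$. In both cases below $\tc$ is the sample mean $(\bar y_1,\bar y_2)^T$.

\begin{itemize}
\item[(a)] Use the full likelihood and $g(\te)=\theta_1$. Then $\bs M=\bs J=\bs H=\bs\Sigma^{-1}$, $\bs Q=-(1,\frac12)^T$ and $\tc-\trc=\bar y_1(1,\frac12)^T$. Hence $T_{\phi,n}=n\bar y_1^2\sim\chi_1^2$ for every $n$. The printed weight is $\frac43\cdot\frac74=\frac73$. Here only the transposition matters.
\item[(b)] Use the product of the two marginal densities and $g(\te)=\theta_1+\theta_2$. Then $\bs M=\bs H=\bs I_2$, $\bs J=\Gi=\bs\Sigma$ and $\bs Q=-(\frac12,\frac12)^T$. Hence $T_{\phi,n}=n\|\tc-\trc\|^2=n(\bar y_1+\bar y_2)^2/2\sim\frac32\chi_1^2$ for every $n$. The printed weight is $3\cdot\frac34=\frac94$. Here $\bs Q\bs G^T$ is symmetric, and only $\bs M\ne\bs J$ matters.
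\end{itemize}
Theorem \ref{Main} gives the weights $1$ and $\frac32$, respectively.
\end{remark}

\begin{remark}
The simple null hypothesis needs no separate treatment. For $r=p$ and $\bs g(\te)=\te-\tz$ we have $\trc=\tz$ and $\bs Q=-\bs I_p$, so the weights are the eigenvalues of $\bs M\Gi$. The auxiliary results of MPZ also become consequences: (\ref{exact}), together with (\ref{key}) below for $\bs b=\tz$, yields
\[
\sqrt n(\trc-\tz)=(\bs I_p+\bs Q\bs G^T)\sqrt n(\tc-\tz)+o_P(1),
\]
and hence the asymptotic normality of $\trc$.
\end{remark}

\section{Numerical example\label{Sec5}}

In the example of MPZ, $\bs Y$ is four-variate normal with mean $\bs\mu$ and unit variances. The correlation is $\rho\in(-\frac15,\frac13)$ within each of the pairs $(Y_1,Y_2)$ and $(Y_3,Y_4)$, and $2\rho$ between members of different pairs. The composite density is the product of the densities of the two pairs, $\te=(\bs\mu^T,\rho)^T$, and $g(\te)=\rho-\rho_0$.

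We take $\phi(x)=x\log x-x+1$. Condition (C1) is clear, and the estimators may be taken as in Remark \ref{R2}. Condition (C2) holds on a small ball, because $\phi(e^t)\le t^2e^{|t|}$ and $|c\ell(\bs a,\bs y)-c\ell(\bs b,\bs y)|\le C\|\bs a-\bs b\|(1+\|\bs y\|^2)$.

Here $\CL$ is a density under which each pair has its true law, so $\bs M=\bs H$. The entries of $\bs H$ linking $\bs\mu$ and $\rho$ vanish, and therefore $\beta_1=J_{55}/H_{55}$. Let $\xi_j$ and $\eta_j$ be the sum and the difference of the $j$th centred pair, each divided by $\sqrt2$. Their variances are $1+\rho$ and $1-\rho$, and the only nonzero covariance is $\mathrm{Cov}(\xi_1,\xi_2)=4\rho$. The composite score for $\rho$ is
\[
\sum_{j=1}^2\left(\frac{\xi_j^2-(1+\rho)}{2(1+\rho)^2}-\frac{\eta_j^2-(1-\rho)}{2(1-\rho)^2}\right).
\]
Since $\mathrm{Cov}(\xi_1^2,\xi_2^2)=32\rho^2$, under the null hypothesis we get
\[
H_{55}=\frac{2(1+\rho_0^2)}{(1-\rho_0^2)^2},\qquad
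J_{55}=H_{55}+\frac{16\rho_0^2}{(1+\rho_0)^4},\qquad
\beta_1=1+\frac{8\rho_0^2(1-\rho_0)^2}{(1+\rho_0)^2(1+\rho_0^2)}.
\]
MPZ use $\beta_1=1$. By Theorem \ref{Main}, their test of nominal size $0.05$ has limiting size $\Pr(\beta_1\chi_1^2>3.841)$. Table \ref{T1} shows that their own simulations agree with this.

\begin{table}[htbp]
\centering
\begin{tabular}{rccccc}
\hline
$\rho_0$ & $n=100$ & $n=200$ & $n=300$ & limiting size & $\beta_1$\\ \hline
$-0.1$ & $0.0725$ & $0.0691$ & $0.0659$ & $0.064$ & $1.118$\\
$0$ & $0.0577$ & $0.0552$ & $0.0540$ & $0.050$ & $1$\\
$0.2$ & $0.0739$ & $0.0720$ & $0.0672$ & $0.066$ & $1.137$\\ \hline
\end{tabular}
\caption{Sizes simulated by MPZ (their rows $\lambda=0$) and limits given by Theorem \ref{Main}.\label{T1}}
\end{table}

\section{Conclusions\label{Sec6}}

With probability tending to one, the composite $\phi$-divergence test-statistic is a Wald-type quadratic form in $\sqrt n\,\bs g(\tc)$. The restricted estimator enters only through the matrix of that form, which explains why its consistency is enough. The weights of the limit involve three matrices: $\bs H$ and $\bs J$ describe the estimator, while $\bs M$ describes the divergence. The three coincide for a full likelihood, but they must be kept apart for a composite one.

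\section{Appendix\label{Sec7}}

\subsection{Proof of Lemma \protect\ref{L1}\label{ApA}}

Rescale $\phi$ so that $\phi''(1)=2$; then $\phi(x)=(x-1)^2(1+o(1))$ as $x\to1$. Let $\bs a_j\ne\bs b_j$ tend to $\tz$ in such a way that $(\bs a_j-\bs b_j)/t_j\to\bs v$, where $t_j=\|\bs a_j-\bs b_j\|$. Fix $\bs y\in S$ and omit it from the notation. By the mean value theorem, $(\CL(\bs a_j)-\CL(\bs b_j))/t_j\to\CL(\tz)\,\bs v^T\bs u(\tz)$, and so
\[
\frac{\CL(\bs b_j)}{t_j^2}\,\phi\left(\frac{\CL(\bs a_j)}{\CL(\bs b_j)}\right)\longrightarrow\CL(\tz)\bigl(\bs v^T\bs u(\tz)\bigr)^2.
\]
The left side lies between $0$ and $\kappa$. Every unit vector occurs as some $\bs v$, so $\bs M$ is finite, and dominated convergence gives $D_\phi(\bs a_j,\bs b_j)/t_j^2\to\bs v^T\bs M\bs v$.

Define $\varepsilon$ by (\ref{quad}), with $\varepsilon(\bs a,\bs a)=0$. We have shown that $\varepsilon(\bs a_j,\bs b_j)\to0$ whenever the directions converge. Every sequence of directions has a convergent subsequence, so the lemma follows. \qed

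\subsection{Proof of Lemma \protect\ref{L2}\label{ApB}}

In the rest of the Appendix, identities and inverses are understood on events whose probability tends to one.

Let $\bs b$ stand for either $\tz$ or $\trc$. In both cases $\bs g(\bs b)=\bs 0_r$ and $\bs b\toP\tz$. Let $\bs H_{\bs b}$ and $\bs G_{\bs b}$ be the averages of $-\partial\bs U_n/\partial\te^T$ and of $\bs G(\cdot)$ over the segment from $\bs b$ to $\tc$. By continuity, $\bs G_{\bs b}\toP\bs G$. For small $\delta>0$ put $\omega_\delta(\bs y)=\sup_{\|\te-\tz\|\le\delta}\|\dot{\bs u}(\te,\bs y)-\dot{\bs u}(\tz,\bs y)\|$. The law of large numbers, applied to $\dot{\bs u}(\tz,\cdot)$ and to $\omega_\delta$, gives
\begin{equation}
\sup_{\|\te-\tz\|\le\delta}\left\|\frac{\partial\bs U_n(\te)}{\partial\te^T}+\bs H\right\|\le E[\omega_\delta(\bs Y)]+o_P(1). \label{omega}
\end{equation}
By dominated convergence $E[\omega_\delta(\bs Y)]\to0$ as $\delta\to0$, so $\bs H_{\bs b}\toP\bs H$.

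Since $\bs U_n(\tc)=\bs 0_p$ and $\bs g(\bs b)=\bs 0_r$, integrating the derivatives of $\bs U_n$ and $\bs g$ along the segment gives
\begin{equation}
\tc-\bs b=\bs H_{\bs b}^{-1}\bs U_n(\bs b),\qquad
\bs g(\tc)=\bs G_{\bs b}^T(\tc-\bs b)=\bs G_{\bs b}^T\bs H_{\bs b}^{-1}\bs U_n(\bs b). \label{key}
\end{equation}

Take first $\bs b=\tz$. The central limit theorem gives $\sqrt n\,\bs U_n(\tz)\toL\mathcal N(\bs 0_p,\bs J)$. By (\ref{key}), $\sqrt n\,\bs g(\tc)$ is asymptotically normal with mean zero and covariance $\bs G^T\bs H^{-1}\bs J\bs H^{-1}\bs G=\bs V$.

Take next $\bs b=\trc$, so that $\bs U_n(\bs b)=\bs G(\bs b)\bs\lambda_n$. With $\bs B_n=\bs H_{\bs b}^{-1}\bs G(\bs b)\toP\bs H^{-1}\bs G$, the identities (\ref{key}) read
\[
\tc-\trc=\bs B_n\bs\lambda_n,\qquad \bs g(\tc)=\bs G_{\bs b}^T\bs B_n\bs\lambda_n.
\]
The matrix $\bs G_{\bs b}^T\bs B_n$ tends in probability to the invertible matrix $\bs G^T\bs H^{-1}\bs G$. Eliminating $\bs\lambda_n$ gives (\ref{exact}), with $\bs Q_n=-\bs B_n(\bs G_{\bs b}^T\bs B_n)^{-1}\toP\bs Q$. \qed

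\subsection{Proof of Theorem \protect\ref{Main}\label{ApC}}

Put $\bs W_n=\sqrt n\,\bs g(\tc)$ and $\bs A=\bs Q^T\bs M\bs Q$, and let $\bs Z\sim\mathcal N(\bs 0_r,\bs I_r)$. By consistency, $\varepsilon(\tc,\trc)\toP0$. Hence (\ref{quad}) and Lemma \ref{L2} give
\[
T_{\phi,n}=\bs W_n^T\bs Q_n^T\bigl(\bs M+\varepsilon(\tc,\trc)\bs I_p\bigr)\bs Q_n\bs W_n
\toL\bs Z^T\bs V^{1/2}\bs A\bs V^{1/2}\bs Z.
\]
The law of $\bs Z$ is invariant under orthogonal maps, so the limit is distributed as $\sum_{i=1}^r\beta_iZ_i^2$. Here the $\beta_i$ are the eigenvalues of the symmetric matrix $\bs V^{1/2}\bs A\bs V^{1/2}$, which is similar to $\bs A\bs V$.

If $\bs v^T\bs M\bs v=0$, then $\bs v^T\bs u(\tz,\cdot)=0$ almost everywhere on $S$, so $\bs v^T\bs J\bs v=0$ and $\bs v=\bs 0_p$. Thus $\bs M$ and $\bs A$ are positive definite, and every $\beta_i$ is positive. Finally, $\bs\Omega=\bs Q\bs V\bs Q^T$. Therefore $\bs M\bs\Omega=(\bs M\bs Q\bs V)\bs Q^T$ has the same nonzero eigenvalues as $\bs Q^T(\bs M\bs Q\bs V)=\bs A\bs V$, and $\bs\Omega\bs M\bs\Omega=\bs Q(\bs V\bs A\bs V)\bs Q^T$ has rank $r$. \qed

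\end{document}
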